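\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Stochastic Linear-quadratic Stackelberg Chains with Asymmetric Information Are Local up to Coupling One and Can Be Chaotic beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We consider an open-loop stochastic linear-quadratic Stackelberg differential game whose $N$ players are ranked in a chain. Each player interacts with its two neighbours and has its own filtration. The coupling of the chain is the largest gain from a neighbour's control to a player's weighted state. If the coupling is at most one, the influence of distant levels decays at an explicit rate, uniformly in $N$, for every information structure and with multiplicative noise. The constant one is sharp. For every $\kappa>1$, backward induction through levels of coupling at most $\kappa$ can approximate any smooth map after rescaling. Moreover, there is an open set of periodic chains, with constant coefficients, additive noise at the top and coupling below $\kappa$, that have three properties as $N\to\infty$. On an initial time interval, the top player's control converges in law to a process containing Gaussian noise independent of the driving Brownian motion. The bottom player's information keeps a nonvanishing effect on the top player. Near-optimal play requires exponentially many samples of the Brownian motion. In an explicit chain with planar controls and large coupling, the base of this exponential is arbitrarily close to two.

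\section{Introduction}

This paper studies stochastic {\it linear-quadratic} (LQ for short) Stackelberg differential games with many levels. Kang and Shi \cite{KS} treated three levels with asymmetric information, as a model of a supply chain. In their solution the dimension of the Riccati equations doubles from each level to the next, so the method becomes impractical for a long chain. It is natural to hope that a firm may ignore the echelons far away from it, and what those echelons know. We find the exact coupling up to which this is guaranteed. The following example shows what can happen otherwise.

\begin{example}\label{ex}
(A serial supply chain with two products) Firm $k$ chooses flow rates $v_k=(v_k^1,v_k^2)^\top$ on $[0,1]$ and leads Firms $1,\dots,k-1$. Its imbalances $x_k$ start at zero and satisfy
\begin{equation}\label{exeq}
dx_1=\begin{pmatrix}v_1^1-v_2^2\\ v_1^2-v_2^1\end{pmatrix}dt,\qquad
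dx_k=\begin{pmatrix}\mu(v_k-v_{k+1})\\ \mu^2(v_k^1-2v_{k-1}^1)\end{pmatrix}dt,\quad 2\le k\le N.
\end{equation}
For the top firm, $v_{N+1}dt$ is replaced by a supply shock $e_1dW$, where $e_1=(1,0)^\top$ and $W$ is a Brownian motion seen by all firms. Firm $k$ minimizes $\frac12\E[\int_0^1|v_k|^2dt+|x_k(1)|^2]$. Thus an upstream firm wants to match the flows of its supplier, and wants its customer to take half of its flow of the first product.

For each $N$ the equilibrium is unique and is a function of $W$. For large $\mu$, however, each level nearly doubles an angle in the reaction matrix of the level below. We shall prove that on an initial time interval the top firm's control then converges in law to a randomized control, which is no longer a function of $W$.
\end{example}

For two levels, Yong \cite{Yong} developed the stochastic LQ theory, and Shi et al.\ \cite{SWX} treated asymmetric information. Medanic and Radojevic \cite{MR} and Pan and Yong \cite{PY} studied deterministic games with several levels. Li and Yu \cite{LY} characterized the unique equilibrium of a multi-level stochastic LQ game by forward-backward equations. Khan et al.\ \cite{Khan} gave a solver for hierarchies shaped as forests. These works treat a hierarchy of given depth.

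Estimates that are uniform in the size of a network are known for other solution concepts. Shin et al.\ \cite{Shin} proved spatial decay for LQ regulators. Lacker and Soret \cite{LS}, Neuman and Tuschmann \cite{NT}, and Cirant and Redaelli \cite{CR} obtained decay or locality results for Nash equilibria on sparse graphs. In the other direction, Salizzoni et al.\ \cite{SHK} observed numerically that the Riccati recursion in time of a feedback Nash game can cycle or fail to settle. Our universality theorem is in the spirit of Boldrin and Montrucchio \cite{BM} on optimal growth, and of Andrade et al.\ \cite{AFP} on learning in games. We know of no earlier sharp locality threshold for Stackelberg chains, and of no earlier proof that LQ equilibria can become randomized as the depth grows.

Our results concern nearest-neighbour chains with control in the drift. They are stated in terms of the coupling defined in (\ref{coupling}).
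\begin{itemize}
\item If the coupling is at most $\kappa\le1$ and the uncontrolled costs are bounded, then the levels at distance more than $\ell$ affect a player's control by $O(\kappa^\ell/\sqrt\ell)$. The filtrations are arbitrary (Theorem \ref{t1}).
\item For every $\kappa>1$, a finite block of levels with coupling at most $\kappa$ can approximate any smooth transformation of rescaled reaction matrices (Theorem \ref{t2}).
\item For every $\kappa>1$, locality fails on an open set of periodic chains with additive noise and coupling below $\kappa$. These chains have a randomized limit on an initial time interval, and near-optimal play needs exponentially many samples of $W$ (Theorem \ref{t3}).
\item In Example \ref{ex}, for any $\lambda<2$ and large $\mu$, the number of samples needed for a small fixed loss lies between constant multiples of $\lambda^N$ and $2^N$ (Theorem \ref{t4}).
\end{itemize}
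The threshold is sharp in the worst-case sense. We do not claim that every chain above it is chaotic.

Section 2 sets up the game. Section 3 derives the equilibrium and proves the four theorems. Section 4 discusses what remains open.

\section{Problem formulation}

Let $W=(W_1,\dots,W_d)$ be a Brownian motion on $[0,T]$, with augmented filtration $\mathbb F$. Player $k$, $1\le k\le N$, has an arbitrary subfiltration $\mathbb G^k$. States and controls take values in Euclidean spaces whose dimensions may depend on $k$. Let $\mathcal H_k$ be the Hilbert space of $\mathbb F$-progressive controls of Player $k$ with $\|v\|^2\triangleq\E\int_0^T|v|^2dt<\infty$. The admissible set $\mathcal V_k$ is the closed subspace of $\mathbb G^k$-progressive controls.

With $v_0=v_{N+1}=0$, the state of Player $k$ satisfies
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_k&=\big[A_kx_k+B_k^-v_{k-1}+B_kv_k+B_k^+v_{k+1}+b_k\big]dt+\sum_{i=1}^d\big[C_{ki}x_k+\sigma_{ki}\big]dW_i,\\
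x_k(0)&=x_{k,0},
\end{aligned}\right.
\end{equation}
and its cost functional is
\begin{equation}
J_k\triangleq\frac12\E\bigg\{\int_0^T\big[\langle Q_kx_k,x_k\rangle+|v_k|^2\big]dt+\langle G_kx_k(T),x_k(T)\rangle\bigg\}.
\end{equation}
The coefficients are deterministic and bounded, and $Q_k,G_k\ge0$. A control weight $R_k\gg0$ is covered by taking $R_k^{1/2}v_k$ as the control. Stacking the states gives an $N$-player game of the type in \cite{KS}.

The players announce their control processes in the order $N,\dots,1$. Player $k$ minimizes $J_k$ over $\mathcal V_k$, given the announcements above it and anticipating the optimal responses below it. The outcome $(v_1^*,\dots,v_N^*)$ is the {\it open-loop Stackelberg equilibrium}.

By {\it level} $k$ we mean all the data of Player $k$, including $\mathbb G^k$. By linearity,
\[
\big(Q_k^{1/2}x_k(\cdot),\,G_k^{1/2}x_k(T)\big)=L_k^-v_{k-1}+L_kv_k+L_k^+v_{k+1}+\xi_k
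\]
in $L^2_{\mathbb F}(0,T)\times L^2(\mathcal F_T)$, with bounded operators $L_k^\pm,L_k$. The uncontrolled cost is $\frac12\|\xi_k\|^2$. The {\it coupling} of the chain is
\begin{equation}\label{coupling}
\max_k\max\big\{\|L_k^-\|,\|L_k^+\|\big\}.
\end{equation}
It is computed one level at a time, and depends neither on the filtrations nor on the matrices $B_k$.

To let $N$ grow we use {\it periodic families}. Here $T=1$, $d=1$, the coefficients are constant, $C_{k1}$, $b_k$ and $x_{k,0}$ vanish, and $\mathbb G^k=\mathbb F$. The $n$th chain consists of a bottom level followed by $n$ copies of a block of $p$ levels, so $N=1+np$. Only the top player is shocked: $\sigma_{N1}=\sigma$, and $\sigma_{k1}=0$ for $k<N$. Once $p$ and the dimensions are fixed, a family is a point of a finite-dimensional parameter set. Its coordinates are $\sigma$ and the matrices $A,B^\pm,B,Q\ge0,G\ge0$ of $p+1$ levels.

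We write $v^{(n)}$ for the top player's equilibrium control. We write $\tilde v^{(n)}$ for the same control when Player 1 alone is given the trivial filtration.

An {\it $m$-sample control} is an admissible control that is a measurable function of $t$ and of $W(t_1),\dots,W(t_m)$, for some deterministic times $t_i$. By martingale convergence, such controls, with $m$ arbitrary, are dense in $\mathcal H_N$. Let $\mathcal R_n(m)$ be the infimum, over $m$-sample controls, of the top player's cost minus its equilibrium cost, the lower players responding optimally.

\section{Stackelberg equilibrium strategies}

We first solve the problem of each player, and then study the resulting recursion in the level. For a bounded operator $Z$ between real Hilbert spaces, put
\[
\phi(Z)\triangleq(I+Z^*Z)^{-1}Z^*=Z^*(I+ZZ^*)^{-1}.
\]
Then $\phi(Z)y$ is the unique minimizer of $\|v\|^2+\|Zv-y\|^2$. Since $\phi(Z)\phi(Z)^*=Z^*Z(I+Z^*Z)^{-2}$, we have $\|\phi(Z)\|\le\frac12$.

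\subsection{Problem of Player $k$}

Let $E_k$ be the orthogonal projection of $\mathcal H_k$ onto $\mathcal V_k$. Suppose that the response of Player $k-1$ is $\Gamma_{k-1}v_k+\eta_{k-1}$, where $\Gamma_0=0$ and $\eta_0=0$. For $v_k\in\mathcal V_k$,
\[
2J_k=\|v_k\|^2+\|Z_kv_k+L_k^+v_{k+1}+L_k^-\eta_{k-1}+\xi_k\|^2,\qquad Z_k\triangleq(L_k^-\Gamma_{k-1}+L_k)E_k.
\]
The minimizer of the right side over $\mathcal H_k$ lies in the range of $Z_k^*$, hence in $\mathcal V_k$. So Player $k$ has the unique response $\Gamma_kv_{k+1}+\eta_k$, where
\begin{equation}\label{rec}
\Gamma_k=-\phi(Z_k)L_k^+,\qquad \eta_k=-\phi(Z_k)(L_k^-\eta_{k-1}+\xi_k).
\end{equation}
By induction the equilibrium exists and is unique, and $v_k^*=\Gamma_kv_{k+1}^*+\eta_k$. If the top player uses $v$ in place of $v_N^*$, its cost increases by
\begin{equation}\label{excess}
\tfrac12\|v-v_N^*\|^2+\tfrac12\|Z_N(v-v_N^*)\|^2.
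\end{equation}

The next lemma is an estimate for the gap between the graphs of two operators (see Kato \cite{Kato}, Chapter IV, for this notion). We include its proof and claim no novelty for it.

\begin{lemma}\label{gap}
If $\|Z-Z'\|\le r\le2$, then $\|\phi(Z)-\phi(Z')\|\le\omega(r)\triangleq r/(1+r^2/4)$.
\end{lemma}
\begin{proof}
Let $\Pi,\Pi'$ be the orthogonal projections onto the graphs of $Z,Z'$. As $\phi(Z)y$ is the first component of $\Pi(0,y)$, it suffices to bound
$\|\Pi-\Pi'\|=\max\{\|(I-\Pi')\Pi\|,\|(I-\Pi)\Pi'\|\}$.
The first of these norms is the supremum of the cosine between $(v,Zv)$ and $(-Z'^*y,y)$ over unit vectors $v,y$. Put $a=\langle Zv,y\rangle$, $a'=\langle Z'v,y\rangle$ and $e=|a-a'|\le r$. The cosine is at most $e/\sqrt{(1+a^2)(1+a'^2)}$. Since $aa'\ge-e^2/4\ge-1$,
\[
(1+a^2)(1+a'^2)=e^2+(1+aa')^2\ge(1+e^2/4)^2 .
\]
So the cosine is at most $\omega(e)\le\omega(r)$. The second norm is bounded by symmetry.
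\end{proof}

\subsection{Problem of a weakly coupled chain}

Consider two chains with coupling at most $\kappa\in(0,1]$ and with $\|\xi_k\|\le M$ at all levels. By (\ref{rec}), both satisfy
\[
\|\Gamma_k\|\le\kappa/2,\qquad\|\eta_k\|\le M,\qquad\|v_k^*\|\le2M.
\]
We may extend a chain at either end by levels with zero coefficients, since such players use the zero control. Suppose that the two chains have $2\ell+1$ consecutive levels in common. Number them $j=0,\dots,2\ell$, and let $\Delta$ denote differences between the chains.

We claim that
\[
\|\Delta\phi(Z_j)\|\le\varepsilon_j\triangleq\kappa^j\sqrt{2/(j+2)}.
\]
This holds for $j=0$. If it holds for $j-1$, then $\|\Delta Z_j\|\le\kappa^2\varepsilon_{j-1}$. Since $\omega(r)^{-2}\ge r^{-2}+\frac12$,
\[
\omega(\kappa^2\varepsilon_{j-1})^{-2}\ge\tfrac12\kappa^{-2j}\big[(j+1)\kappa^{-2}+\kappa^{2j}\big]\ge\tfrac12\kappa^{-2j}(j+2),
\]
where the last step is the arithmetic-geometric mean inequality. Lemma \ref{gap} completes the induction.

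For $j\ge1$, (\ref{rec}) gives $\|\Delta\eta_j\|\le2M\varepsilon_j+\frac\kappa2\|\Delta\eta_{j-1}\|$. We have $\|\Delta\eta_0\|\le2M$ and $\frac\kappa2\varepsilon_{j-1}\le\frac23\varepsilon_j$, so $\|\Delta\eta_j\|\le6M\varepsilon_j$. It follows that
\[
\|\Delta v_j^*\|\le8M\varepsilon_j+\tfrac\kappa2\|\Delta v_{j+1}^*\|.
\]
Iterating over $j=\ell,\dots,2\ell-1$ yields $\|\Delta v_\ell^*\|\le16M\varepsilon_\ell+4M(\kappa/2)^\ell\le20M\varepsilon_\ell$. We have proved the following.

\begin{theorem}\label{t1}
Let two chains, of any lengths and with any filtrations, have coupling at most $\kappa\in(0,1]$ and $\|\xi_k\|\le M$ at all levels. If they share $2\ell+1$ consecutive levels, then the two equilibrium controls $v^*,v'^*$ of the middle player of these levels satisfy
\[
\|v^*-v'^*\|\le\frac{30M\kappa^\ell}{\sqrt{\ell+2}}.
\]
\end{theorem}

\begin{remark}
The second chain may consist of the $2\ell+1$ levels alone. For fixed $\kappa<1$, each player therefore finds its control within $\varepsilon$ by solving a game with $O(\log(2+M/\varepsilon))$ levels, whatever $N$ is.
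\end{remark}

In a periodic family, the $n$th chain shares its top $np$ levels with all longer ones, so $v^{(n)}$ is a Cauchy sequence. Its range is precompact, and hence is uniformly approximated by $m$-sample controls as $m\to\infty$. Since $\|Z_N\|$ is bounded in $n$, (\ref{excess}) gives the last assertion below.

\begin{corollary}\label{cor}
For a periodic family with coupling at most one, $v^{(n)}$ converges in norm, $\|v^{(n)}-\tilde v^{(n)}\|\to0$, and $\sup_n\mathcal R_n(m)\to0$ as $m\to\infty$.
\end{corollary}

\subsection{Problem of a block of players}

From now on we consider periodic families. By martingale representation, each control has the unique form
\[
v(t)=\E v(t)+\int_0^tK(t,s)dW(s),\qquad\|v\|^2=\|\E v\|^2+\E\int_0^1\!\!\int_s^1|K(t,s)|^2dt\,ds,
\]
with $K(t,s)$ measurable for $\mathcal F_s$. The states decompose in the same way. By the stochastic Fubini theorem, their $s$-components solve the noise-free state equations on $[s,1]$ with controls $K(\cdot,s)$, starting from $\sigma_{k1}$.

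Thus $L_k$ and $L_k^\pm$ act separately on the mean and on each $s$-component. The same is true of their adjoints, and so of (\ref{rec}). In equilibrium the means vanish, and
\begin{equation}\label{kernel}
v^{(n)}(t)=\int_0^tK_n(t,s)dW(s),
\end{equation}
where $K_n(\cdot,s)$ is the top control in the deterministic game on $[s,1]$.

Put $h\triangleq1-s$, and identify $L^2(s,1)$ with $L^2(0,1)$ by $u(r)=\sqrt h\,v(s+hr)$. The $s$-component of $L_k$ becomes
\begin{equation}\label{Ls}
L_k(s)u=\Big(hQ_k^{1/2}\int_0^\cdot e^{h(\cdot-r)A_k}B_ku(r)dr,\ \ \sqrt h\,G_k^{1/2}\int_0^1e^{h(1-r)A_k}B_ku(r)dr\Big),
\end{equation}
and likewise for $L_k^\pm(s)$. In particular $\|L_k^\pm\|=\sup_s\|L_k^\pm(s)\|$ is continuous in the parameters. Let $\Psi_s$ be the composition, over one block, of the maps
\[
\Gamma\mapsto-\phi\big(L_k^-(s)\Gamma+L_k(s)\big)L_k^+(s).
\]
Then $\Gamma_{1+np}(s)=\Psi_s^n(\Gamma_1(s))$. If Player 1 has the trivial filtration, the same formulas hold with $\Gamma_1(s)=0$.

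We record two facts, valid for $s\le\tau<1$ and $\Gamma$ in a bounded set. First, $\Psi$ is smooth in $(s,\Gamma)$, and each derivative is bounded and depends continuously on the parameters, uniformly in $(s,\Gamma)$. Second, the rescaled kernel $K_n(\cdot,s)$ equals
\begin{equation}\label{U}
-\big[L_N^*-(L_{N-1}^+)^*\phi(Z_{N-1})^*(L_N^-)^*\big](I+Z_NZ_N^*)^{-1}\xi_N,
\end{equation}
with all terms taken at $s$. The adjoints of the operators (\ref{Ls}) map into $H^1(0,1)$, and are smooth in $s$ as such. So for $p\ge2$, (\ref{U}) is a bounded Lipschitz $H^1$-valued function of $(s,\Gamma_{N-p}(s))$. This function also depends continuously on the parameters, in the uniform norm.

Call a level {\it elementary} if $A_k=0$, $Q_k=0$ and $G_k=I$. Let $\iota$ embed vectors in $L^2(0,1)$ as constant functions. For an elementary level, $L_k(s)=\sqrt hB_k\iota^*$ and $L_k^\pm(s)=\sqrt hB_k^\pm\iota^*$, so its coupling is the larger of $\|B_k^\pm\|$. In an elementary family, $\Gamma_k(s)=\iota\gamma_k(s)\iota^*$ with matrices
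\begin{equation}\label{mat}
\gamma_k(s)=-\sqrt h\,\phi\big(\sqrt h\,[B_k^-\gamma_{k-1}(s)+B_k]\big)B_k^+.
\end{equation}
If moreover $\sigma=B_N^+e_1$, then
\begin{equation}\label{Kel}
K_n(t,s)=\gamma_N(s)e_1/h.
\end{equation}

At $s=0$, (\ref{mat}) is the map
\[
[P,V,P']:\ \gamma\mapsto\phi(P\gamma+V)P',
\]
with $(P,V,P')=(B_k^-,B_k,-B_k^+)$. We now determine what compositions of these maps can do.

Fix $\kappa>1$ and require $\|P\|,\|P'\|\le\kappa$. Call a smooth map $f$ between two matrix spaces {\it realizable} if there are compositions $\psi_\delta$ such that $\delta^{-1}\psi_\delta(\delta\,\cdot)\to f$ as $\delta\downarrow0$, locally uniformly with all derivatives. The realizable maps are closed under composition, and under limits in this topology.

\smallskip
{\it Step 1: amplification.} We have $\phi(Z)=Z^\top+O(\|Z\|^3)$. So for $\|S\|\le\kappa^2$, the level $[\kappa I,\kappa\delta V,S/\kappa]$ realizes $X\mapsto(X+V)^\top S$. Composing such maps gives transposition and translations. Because $\kappa>1$, it also gives $X\mapsto S_1XS_2$ for all matrices $S_1,S_2$.

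\smallskip
{\it Step 2: copying.} For a square matrix $Y$,
\[
\phi(I+\delta Y)=\tfrac12I+\tfrac\delta4(Y^\top-Y)+O(\delta^2).
\]
Hence $[I,I,I]$ followed by $[I,-\frac12I,I]$ realizes $Y\mapsto\frac14(Y-Y^\top)$. Take $Y=\left(\begin{smallmatrix}0&X\\0&0\end{smallmatrix}\right)$ and use Step 1 to obtain $X\mapsto\operatorname{diag}(X,X^\top)$. Doing this twice and selecting blocks gives $\operatorname{diag}(X,X)$, and so any number of copies. Every linear map has the form $X\mapsto\sum_iS_iXS_i'$. Therefore all affine maps are realizable.

\smallskip
{\it Step 3: multiplication.} The level $[\binom0I,\binom I0,\binom I0]$ sends $\delta X$ to $(2I+\delta^2X^\top X)^{-1}$. The level $[-I,\frac12I,I]$ sends this to
\[
Y_0=\tfrac14\delta^2X^\top X+O(\delta^4).
\]
For small $\delta$ there are an integer $j$ and $g\in[\kappa,\kappa^2]$ with $g^{2j}=4/\delta$. Apply $2j$ levels $[\sqrt gI,0,\sqrt gI]$. Their outputs satisfy $Y_{i+1}=gY_i^\top+O(\|Y_i\|^3)$.

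Let $\hat Y_i$ be $g^{-i}Y_i$, transposed when $i$ is odd. As long as $\|\hat Y_i-Y_0\|\le\delta^2$, we have $Y_i=O(\delta)$ and $\hat Y_{i+1}-\hat Y_i=O(g^{2i}\delta^6)$. Since $g\ge\kappa>1$, these errors sum to $O(\delta^4)$. Thus the condition persists for small $\delta$, and
\[
Y_{2j}=\delta X^\top X+O(\delta^3).
\]
The same estimates hold for bounded complex $X$ when $\phi$ is extended holomorphically as $(I+Z^\top Z)^{-1}Z^\top$. Cauchy's estimates then give convergence of all derivatives. So $X\mapsto X^\top X$ is realizable.

\smallskip
{\it Step 4: polynomials.} Apply Step 3 to the row vector formed by $1$ and the entries of $X$. The result contains all monomials of degree at most two. Repeating this and using Step 2 realizes every polynomial map. Polynomials are dense in the smooth maps, so we arrive at the following theorem.

\begin{theorem}\label{t2}
Let $\kappa>1$, and let $f$ be a smooth map between two spaces of real matrices. Fix a compact set $\mathcal K$, an integer $r\ge0$ and $\varepsilon>0$. For every sufficiently small $\delta>0$ there is a finite block of elementary levels, with coupling at most $\kappa$, whose map $\psi$ of reaction matrices at $s=0$ satisfies
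\[
\|\delta^{-1}\psi(\delta\,\cdot)-f\|_{C^r(\mathcal K)}<\varepsilon.
\]
\end{theorem}

\subsection{Problem of the top player}

We shall choose a block that nearly doubles an angle. First we work out what this implies for the top player.

Let $\mathcal B$ be a bounded convex open subset of a Banach space, and give $z=(\theta,y)\in\R\times\mathcal B$ the maximum norm. Fix $\tau\in(0,1)$ and $\epsilon\in(0,\frac1{10}]$, and put $\lambda=2-3\epsilon$. For $s\in[0,\tau]$, let
\[
\Phi_s(\theta,y)=\big(2\theta+a(s,\theta,y),\ b(s,\theta,y)\big)
\]
map $\R\times\mathcal B$ into itself. The maps $a,b$ are $1$-periodic in $\theta$ and $C^2$ with bounded derivatives, and $\Lambda$ is a bound for $|\partial_sa|$ and $|\partial_sb|$. For a $C^2$ curve $z_0(s)$, put $z_n(s)=(\theta_n(s),y_n(s))=\Phi_s^n(z_0(s))$. Assume:
\begin{itemize}
\item[(A1)] $|a|$, and the norms of the partial derivatives of $a$ and $b$ in $\theta$ and in $y$, are at most $\epsilon$.
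\item[(A2)] For some $n_0$, we have $|y_{n_0}'|<|\theta_{n_0}'|$ and $\Lambda<\epsilon|\theta_{n_0}'|$ on $[0,\tau]$.
\end{itemize}

The proof of the next lemma uses standard pairs (see Dolgopyat \cite{Dol}) and the coupling of Bressaud et al.\ \cite{BFG}. Schnellmann \cite{Sch} has related results for families of interval maps. We give the argument because our phase space is infinite-dimensional.

\begin{lemma}\label{dyn}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] There are $c,D>0$ such that $|\theta_n'|\ge c\lambda^n$, $|y_n'|\le|\theta_n'|$ and $|z_n''|\le D|\theta_n'|^2$ for $n\ge n_0$.
\item[(b)] Let $F(s,z)$ be real, bounded, uniformly continuous and $1$-periodic in $\theta$. Then $F(s,z_n(s))$ converges weakly$^*$ in $L^\infty(0,\tau)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If the inequalities of (A2) hold at $n$, then $|\theta_{n+1}'-2\theta_n'|$ and $|y_{n+1}'|$ are at most $3\epsilon|\theta_n'|$. So they hold at $n+1$, and $|\theta_{n+1}'|\ge\lambda|\theta_n'|$. Differentiating again gives
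\[
|z_{n+1}''|\le(2+2\epsilon)|z_n''|+C|\theta_n'|^2.
\]
Since $2+2\epsilon<\lambda^2$, the ratio $|z_n''|/|\theta_n'|^2$ stays bounded.

(b) Fix $s_0$, and write $\Phi=\Phi_{s_0}$ and $F_0=F(s_0,\cdot)$. Call a $C^2$ curve {\it standard} if $\theta'\ne0$, $|y'|\le|\theta'|$ and $|z''|\le D|\theta'|^2$ along it. After enlarging $D$, the computation in (a) shows that $\Phi$ preserves standard curves. It expands their $\theta$-length by a factor at least $\lambda$.

{\it Step 1: a conjugating coordinate.} Put $\Theta(z)=\theta+\sum_{j\ge0}2^{-j-1}a(s_0,\Phi^jz)$. This function is continuous, and
\[
\Theta\circ\Phi=2\Theta,\qquad|\Theta-\theta|\le\epsilon,\qquad\Theta(\theta+1,y)=\Theta(\theta,y)+1.
\]
Two points with the same $\Theta$ keep $|\Delta\theta|\le2\epsilon$ under iteration. If at some time $|\Delta y|\le|\Delta\theta|\ne0$, then by (A1) this inequality persists and $|\Delta\theta|$ grows without bound, which is impossible. Hence $\Theta$ is strictly monotone on standard curves. Also, points with the same $\Theta$ always satisfy $|\Delta\theta|\le|\Delta y|$, so their distance after $j$ steps is $O((2\epsilon)^j)$.

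A {\it standard measure} is the image of normalized Lebesgue measure under a standard curve on which $\Theta$ runs through $[0,1]$. We identify curves that differ by an integer shift of $\theta$. Such a curve is a graph over a $\theta$-interval of length between $1-2\epsilon$ and $1+2\epsilon$. On this interval the measure has a density $\varrho$ with $|d\log\varrho/d\theta|\le D$.

The first binary digit of $\Theta$ splits a standard measure into two parts, each of mass at least some fixed $c_0>0$. After normalization, $\Phi$ maps each part to a standard measure.

{\it Step 2: loss of memory.} Start from two standard measures, and apply this operation $j$ times with the same digits. Pair the points that have equal $\Theta$. After $i$ steps, paired points are $O(2^{-i})$ apart.

The slope $\varsigma=dy/d\theta$ is transformed into $(\partial_\theta b+\partial_yb\,\varsigma)/\mathcal E$, where $\mathcal E=2+\partial_\theta a+\partial_ya\,\varsigma$. This expression is Lipschitz in the point, and $\frac14$-Lipschitz in $\varsigma$ for $|\varsigma|\le1$. So the slopes, and the values of $\log\mathcal E$, also differ by $O(2^{-i})$ at paired points.

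One step replaces $\log\varrho$ by $\log\varrho-\log\mathcal E$ plus a constant. At step $\lfloor j/2\rfloor$, the arcs that survive until step $j$ have length $O(\lambda^{-j/2})$. On them, the difference of the two log-densities oscillates by $O(\lambda^{-j/2})$. The remaining steps add $O(2^{-j/2})$ to this oscillation.

The final densities both have mass one, and the points with $\Theta=0,\frac12,1$ on the two final curves are $O(2^{-j})$ apart. Hence the probabilities of the next digit differ by at most $C\lambda^{-j/2}$, with $C$ independent of the two measures.

{\it Step 3: coupling.} Generate the digits of $\Theta$ under two standard measures one at a time, making them agree with the largest possible probability. After a run of $j$ agreements, the next digits agree with probability at least
\[
p_j=\max\{c_0,\,1-C\lambda^{-j/2}\}.
\]
So the run length dominates the Markov chain that moves from $j$ to $j+1$ with probability $p_j$, and to $0$ otherwise. As $\prod_jp_j>0$, this chain visits $0$ only finitely often. The probability of any disagreement after digit $j$ therefore tends to zero, uniformly in the two measures.

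If all later digits agree, the two points have the same $\Theta$ modulo $1$ after $j$ steps. By Step 1 they then approach each other exponentially. Consequently the interval
\[
\Big[\inf_\nu\int F_0\circ\Phi^jd\nu,\ \ \sup_\nu\int F_0\circ\Phi^jd\nu\Big],
\]
where $\nu$ runs over the standard measures, has length $\ell_j\to0$. These intervals are nested, because $\Phi$ maps a standard measure to a mixture of two such measures. Let $\bar F(s_0)$ be their common point.

{\it Step 4: varying $s$.} Fix $j$ and an interval $\mathcal I\subset[0,\tau]$ containing $s_0$. By (a), $z_{n-j}|_{\mathcal I}$ is a standard curve for large $n$. Cut it where $\Theta$ is an integer. The image of Lebesgue measure on $\mathcal I$ is then a mixture of standard measures, apart from two end pieces whose mass tends to zero as $n\to\infty$.

Also $F(s,\Phi_s^jz)\to F_0(\Phi^jz)$ uniformly in $z$ as $s\to s_0$. So every weak$^*$ limit point $F_\infty$ of $F(s,z_n(s))$ satisfies
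\[
\limsup_{|\mathcal I|\to0}\Big|\frac1{|\mathcal I|}\int_{\mathcal I}F_\infty\,ds-\bar F(s_0)\Big|\le\ell_j\quad\text{for every }j.
\]
By Lebesgue's differentiation theorem, $F_\infty=\bar F$ almost everywhere. The limit point is unique, which proves (b).
\end{proof}

Now let a periodic family be given, and let $q_n(s)$ be the first component of $\int_s^\tau K_n(t,s)dt$. We connect the family with $z_n$ by two further assumptions, for $n\ge1$.
\begin{itemize}
\item[(A3)] For $s\le\tau$, the rescaled kernel $K_n(\cdot,s)$ equals $U(s,z_{n-1}(s))$. Here $U$ is bounded, uniformly continuous and $1$-periodic in $\theta$, with values in $H^1(0,1)$.
\item[(A4)] There are continuous functions $\alpha,\beta$ on $[0,\tau/2]$, with $\alpha$ nowhere zero, such that on this interval $|q_n-\alpha\cos2\pi\theta_n-\beta|\le|\alpha|/2$.
\end{itemize}

\begin{lemma}\label{cons}
Under (A1)--(A4), the following hold.
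\begin{itemize}
\item[(a)] There is $c>0$ such that, for all large $n$, every $m$-sample control $v$ with $m\le c\lambda^n$ satisfies $\E\int_0^\tau|v-v^{(n)}|^2dt\ge2c$. In particular $\mathcal R_n(m)\ge c$.
\item[(b)] The pair $(W,v^{(n)})$ converges in law, in the space of continuous paths on $[0,\tau]$, to $(W,\bar v+\zeta)$. Here $\bar v(t)=\int_0^t\bar K(t,s)dW(s)$ with deterministic $\bar K$, and $\zeta$ is a nonzero centered Gaussian process independent of $W$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Cut $[0,\tau/2]$ where $\theta_n$ is an integer. By Lemma \ref{dyn}(a), the cells have length $O(\lambda^{-n})$, and $|\theta_n'|$ varies on each cell by a factor at most $e^D$.

In a complete cell, consider the set where $\theta_n$ is within $\frac18$ of $\mathbb Z$, and the set where it is within $\frac18$ of $\mathbb Z+\frac12$. Each fills a fraction at least $e^{-D}/4$ of the cell. By (A4), $(q_n-\beta)/\alpha$ is at least $\frac15$ on the first and at most $-\frac15$ on the second. So for large $n$, any constant differs from $q_n$ by at least $\frac1{10}\min|\alpha|$ throughout one of these sets.

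Let $g$ be a step function with at most $m$ jumps. Discarding the two end cells and the cells with a jump in their interior, we get
\begin{equation}\label{step}
\int_0^\tau|q_n-g|^2ds\ge c_1-C(m+2)\lambda^{-n},
\end{equation}
with $c_1>0$ and $C$ independent of $n,m,g$.

The first component of $\int_0^\tau v^{(n)}dt$ is $\Xi_n=\int_0^\tau q_ndW$. Its conditional expectation given $m$ samples of $W$ is $\int_0^1g\,dW$ for such a step function $g$. For a control $v$ based on these samples, the Cauchy--Schwarz inequality therefore gives
\[
\tau\,\E\int_0^\tau|v-v^{(n)}|^2dt\ge\int_0^\tau|q_n-g|^2ds.
\]
Now (\ref{step}) and (\ref{excess}) prove (a).

(b) Since $H^1(0,1)$ embeds in $C^{1/2}[0,1]$, (A3) and (\ref{kernel}) give $\E|v^{(n)}(t)-v^{(n)}(t')|^2\le C|t-t'|$ on $[0,\tau]$. The pairs $(W,v^{(n)})$ are centered Gaussian and start at zero, so their laws are tight by Kolmogorov's criterion.

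Apply Lemma \ref{dyn}(b) to the components of $h^{-1/2}U(s,z)\big((t-s)^+/h\big)$, and to products of two such functions. It shows that $K_n(t,\cdot)$ has a weak$^*$ limit $\bar K(t,\cdot)$ on $[0,t]$, and that all covariances of $(W,v^{(n)})$ converge. Hence the pairs converge in law to a centered Gaussian pair $(W,v)$ with
\[
\E[v(t)W(t')]=\int_0^{t\wedge t'}\bar K(t,s)ds.
\]
The process $\zeta=v-\bar v$ is uncorrelated with $W$, and so independent of it.

Finally, $q_n$ has a weak limit $\bar q$ in $L^2(0,\tau)$. The conditional variance, given $W$, of the first component of $\int_0^\tau v\,dt$ is
\[
\lim_n\|q_n\|^2-\|\bar q\|^2=\lim_n\|q_n-\bar q\|^2.
\]
This is at least $c_1$, by (\ref{step}) and the density of step functions. Thus $\zeta\ne0$.
\end{proof}

It remains to construct, for a given $\kappa>1$, families that satisfy (A1)--(A4). Fix $\kappa_0\in(1,\kappa)$ and $\epsilon=\frac1{10}$, so that $\lambda=1.7$.

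\smallskip
{\it The block.} Identify $1\times2$ matrices with complex numbers $w$, and put $w_*=-1+2\mathrm i$. Since $|w_*|>2$, there is a smooth map $f$ with
\[
f\big(w_*+(1+r)e^{2\pi\mathrm i\theta}\big)=w_*+e^{4\pi\mathrm i\theta}\quad(|r|\le\tfrac12),\qquad f(w)=0\quad(|w|\le\tfrac12).
\]
By Theorem \ref{t2}, choose $\delta\le\frac15$ and an elementary block of coupling at most $\kappa_0$ whose rescaled map is $C^1$-close to $f$ on these two sets. We may take $p\ge2$, by composing with two transpositions.

Write an arbitrary input operator of the block as $\Gamma=\delta\,\iota w\iota^*+\Gamma^\perp$, where $\iota^*\Gamma^\perp\iota=0$. Near the circle $|w-w_*|=1$, use the coordinates $\theta$ and $y=(r,\Gamma^\perp)$, with the maximum norm. Put
\[
\mathcal B=\{|r|<\tfrac14,\ \|\Gamma^\perp\|<r_0\},\qquad\mathcal D=\{|w|\le\tfrac12,\ \|\Gamma^\perp\|\le r_0\}.
\]

We check that $\Gamma^\perp$ enters only to second order. Let $B^\pm,B$ be the matrices of the first level of the block, and put $X=\delta B^-w+B$ and $Y=B^-\iota^*\Gamma^\perp$. As $Y\iota=0$, the output $\hat\Gamma$ of this level satisfies
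\[
\iota^*\hat\Gamma=-hX^\top\big(I+hXX^\top+hYY^*\big)^{-1}B^+\iota^*.
\]
The next level depends on $\hat\Gamma$ only through $\iota^*\hat\Gamma$. So $\Psi_s(\Gamma)$ has the form $\iota\gamma\iota^*$, and depends on $\Gamma^\perp$ only through $YY^*$. For the same reason, (\ref{Kel}) holds for every input of the last block.

Take the approximation of $f$ close enough, and then $r_0$ small enough. At $s=0$ we obtain three properties:
\begin{itemize}
\item the expression $\Phi_s$ of $\Psi_s$ in the coordinates $(\theta,y)$ satisfies (A1) with $\epsilon/2$ in place of $\epsilon$;
\item the values of $b$ stay at a positive distance from the complement of $\mathcal B$;
\item $\Psi_s$ is a contraction of $\mathcal D$ for the norm $\max\{|w|,\|\Gamma^\perp\|\}$, with image at a positive distance from the complement of $\mathcal D$.
\end{itemize}
With $3\epsilon/4$ in place of $\epsilon/2$, they persist for $s$ in some interval $[0,\tau_0]$, $\tau_0<1$. Let $\Lambda$ exceed the suprema of $|\partial_sa|$ and $|\partial_sb|$ there.

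\smallskip
{\it The bottom level.} Take it elementary, with scalar state and control. Let $B_1^-=0$, $B_1\in\{1,2\}$ and $B_1^+=-\delta(B_1+B_1^{-1})(0,2)$. Its coupling is at most $5\delta\le1$, and (\ref{mat}) gives
\[
\delta^{-1}\gamma_1(s)=2\mathrm i\,\frac{h(1+B_1^2)}{1+hB_1^2}.
\]
For both values of $B_1$, this curve starts at $2\mathrm i=w_*+1$, that is, at $z_0(0)=(0,0)$. Its initial velocity $-2\mathrm i/(1+B_1^2)$ is tangent to the circle.

So the two vectors $z_0'(0)$ differ by a nonzero vector in the $\theta$-direction. This difference is propagated by the derivative of $\Phi_0$ along one orbit, and grows without bound by (A1). Hence $|z_n'(0)|$ is unbounded for at least one value of $B_1$, which we fix.

Choose $n_0\ge1$ with $|z_{n_0}'(0)|\ge|z_{n_0-1}'(0)|$ and $\epsilon|z_{n_0}'(0)|>\Lambda$. Then
\[
|y_{n_0}'(0)|\le2\epsilon|z_{n_0-1}'(0)|+\Lambda<3\epsilon|z_{n_0}'(0)|.
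\]
Thus (A2) holds at $s=0$. By continuity there is $\tau\in(0,\tau_0]$ such that, on $[0,\tau]$, (A2) holds and $z_0(s)\in\R\times\mathcal B$.

\smallskip
{\it The shock.} Put $\sigma=B_N^+e_1$. Assumption (A3) follows from (\ref{U}). By (\ref{Kel}),
\[
q_n=\alpha\big[(1+r_n)\cos2\pi\theta_n-1\big],\qquad\alpha(s)=\delta(\tau-s)/h,
\]
where $r_n$ is the $r$-coordinate of $z_n$. So (A4) holds with $\beta=-\alpha$, and even with $|\alpha|/4$ on the right.

\smallskip
{\it Perturbation.} The properties of $\Phi_s$ and $\mathcal D$ above hold with a uniform margin, and (A2) involves only finitely many iterates. In (A4), both $q_n$ and $\theta_n$ are functions of $(s,z_{n-1})$. The inequality holds with a margin for every value of $z_{n-1}$, and both functions change uniformly little with the parameters. Therefore (A1)--(A4), the contraction of $\mathcal D$, and the bound $\kappa$ on the coupling hold on a neighbourhood in the full parameter set.

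\smallskip
{\it The uninformed bottom player.} In this case $\Gamma_1(s)=0\in\mathcal D$, so $\Psi_s^n(0)$ converges uniformly in $s\le\tau$. By (\ref{kernel}) and (\ref{U}), $\tilde v^{(n)}$ converges in $L^2([0,\tau]\times\Omega)$. On the other hand, Lemma \ref{cons}(a) and the density of sample controls give
\[
\liminf_n\E\int_0^\tau|v-v^{(n)}|^2dt\ge2c\quad\text{for every fixed control }v.
\]
Hence $v^{(n)}$ has no norm convergent subsequence, and it stays away from $\tilde v^{(n)}$. All three conclusions of Corollary \ref{cor} thus fail, as the following theorem records.

\begin{theorem}\label{t3}
For every $\kappa>1$ there are a period $p$, dimensions, a time $\tau>0$ and a nonempty open set of periodic families with coupling less than $\kappa$, each of which has the following properties.
\begin{itemize}
\item[(i)] In the space of continuous paths on $[0,\tau]$, $(W,v^{(n)})$ converges in law to $(W,\bar v+\zeta)$. Here $\bar v$ is adapted to $W$, and $\zeta$ is a nonzero centered Gaussian process independent of $W$. No subsequence of $v^{(n)}$ converges in norm.
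\item[(ii)] $\liminf_n\|v^{(n)}-\tilde v^{(n)}\|>0$.
\item[(iii)] There is $c>0$ such that $\mathcal R_n(m)\ge c$ for all large $n$ and all $m\le c\,(1.7)^n$.
\end{itemize}
In particular, for no $\kappa>1$ does Theorem \ref{t1} hold with a bound that tends to zero as $\ell\to\infty$.
\end{theorem}

\begin{remark}
The open set contains families with $A_k\ne0$ and with positive definite $Q_k$ and $G_k$. For $\kappa<2$, the shock is damped on its way down, since $\|v_1^*\|\le\frac12(\kappa/2)^{N-1}\|\xi_N\|$. So in (ii) the bottom player's action is exponentially small whether or not it sees the shock. What travels up the chain without loss is the way it would react.
\end{remark}

\subsection{Problem of Example \ref{ex}}

The chain (\ref{exeq}) is an elementary periodic family with $p=1$, $N=n+1$ and $\sigma=B_N^+e_1$. Put $w_k=(I-2\gamma_k^\top)e_1\in\R^2\cong\mathbb C$. Then (\ref{mat}) gives
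\begin{equation}\label{exrec}
w_1=1-\frac{2h}{1+h}\,\mathrm i,\qquad
\gamma_k=\Big[\Big(1+\frac1{h\mu^2}\Big)I+\mu^2w_{k-1}w_{k-1}^\top\Big]^{-1},\quad k\ge2.
\end{equation}
Fix $\tau<1$ and $\epsilon\le\frac1{10}$, and write $w=w_{k-1}$. By the Sherman--Morrison formula, $\gamma_k\to I-ww^\top/|w|^2$ as $\mu\to\infty$. The convergence is in $C^2$ on $\{s\le\tau,\ \frac12\le|w|\le\frac32\}$. In the limit,
\[
w_k=\Big(\frac{2ww^\top}{|w|^2}-I\Big)e_1=\frac{w^2}{|w|^2},
\]
where the square is complex. This is exact angle doubling.

Use the coordinates $w=(1+y)e^{2\pi\mathrm i\theta}$ with $|y|<\frac12$, and let $z_n$ represent $w_{n+1}$. For large $\mu$, (A1) holds and $\Lambda$ is as small as we please. The curve $w_1$ lies in this annulus, and its argument has nonzero derivative. As $\theta_1'\to2\theta_0'$ and $y_1'\to0$, (A2) holds with $n_0=1$.

By (\ref{Kel}), $K_n(t,s)=(e_1-w_N)/(2h)$. This gives (A3), and (A4) with $\alpha=-\beta=-(\tau-s)/(2h)$. So Lemma \ref{cons} applies.

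For an upper bound, put $X=B_k^-\gamma_{k-1}+B_k$. By (\ref{mat}), $-\gamma_k$ is the upper right block of
\[
\begin{pmatrix}h^{-1}I&-X^\top\\X&I\end{pmatrix}^{-1},
\]
multiplied by $B_k^+$. The McMillan degree of a rational matrix function of $h$ is subadditive, is unchanged by inversion and transposition, and is not increased by constant factors. Hence $\deg\gamma_k\le2\deg\gamma_{k-1}+2$.

Thus the entries of $K_n$, which do not depend on $t$, are rational in $s$ of degree $O(2^n)$. By (\ref{exrec}) they are bounded by $\mu^2$, so their total variation on $[0,1)$ is $O(2^n)$. The left-point Riemann sum for (\ref{kernel}), over the completed intervals of a uniform $m$-point grid, is therefore an $m$-sample control with squared error $O(2^n/m)$. Together with (\ref{excess}), this proves the last theorem.

\begin{theorem}\label{t4}
Let $\tau\in(0,1)$ and $\lambda\in(1,2)$. For all sufficiently large $\mu$, the chain of Example \ref{ex} has property (i) of Theorem \ref{t3} on $[0,\tau]$. Moreover there are $c,C>0$ such that, for all large $n$,
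\[
\mathcal R_n(m)\ge c\quad\text{for }m\le c\lambda^n,\qquad\mathcal R_n(m)\le C\,2^n/m\quad\text{for all }m\ge1.
\]
\end{theorem}

\section{Conclusions and Prospects}

Coupling one is the exact limit up to which a nearest-neighbour stochastic LQ Stackelberg chain is guaranteed to be local. Up to this value, a long hierarchy can be approximated by short ones under any information structure. Above it, there are open sets of chains in which the top player's strategy depends on the information of an arbitrarily distant follower, and becomes randomized in the limit. For these chains, every accurate implementation based on a fixed time grid of Brownian samples has exponential size, however the equilibrium is computed.

Several questions remain. In Theorem \ref{t3}, the period, the time $\tau$ and the constants depend on $\kappa$, and we do not know the least coupling at which identical firms of a given dimension can be chaotic. The randomized limit is proved only for additive noise and on an initial time interval. It would also be useful to find the threshold for supply networks in which several leaders share a follower, as pictured in \cite{KS}.

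\end{document}
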